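\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{natbib}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EMD}{\mathit{EMD}}
\newcommand{\OPT}{\mathit{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{informal}{Informal Theorem}

\begin{document}

\title{Near-Optimal Robust Auctions for Any Number of Independent Buyers with Imprecise Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has one item and any number of buyers with independent values. She has an estimate of each buyer's distribution, and the true distribution lies within a given earth mover's distance of it. Specified groups of buyers may share one true distribution, so i.i.d.\ buyers are a special case. For finitely supported estimates and every $\delta>0$, we compute a randomized dominant-strategy auction whose worst-case revenue is at least $1-\delta$ times the best worst-case revenue of all such auctions. The running time is a very large function of $\delta$ times a fixed polynomial in the input size. We assume no regularity and no bound on the values or the radii. The earlier scheme of Li, Lu and Ye competes only with second price auctions with a fixed reserve, for i.i.d.\ buyers and up to an additive error.
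\end{abstract}

\section{Introduction}

The auction of \citet{myerson} maximizes the revenue from one item when the buyers' values are independent and their distributions are known. A real seller has only estimates of these distributions. \citet{lly} proposed to measure the estimation error by the earth mover's distance, and to judge a mechanism by its smallest revenue over the distributions within a given distance of the estimate. They found the optimal mechanism for one buyer. For several i.i.d.\ buyers they observed that the problem is no longer convex, and they gave an algorithm for choosing the reserve in a second price auction. The optimal robust auction was left open.

We solve the computational form of this problem up to any fixed relative error. The benchmark is the best of all dominant-strategy auctions, for every number of buyers and every size of the estimation error.

\subsection{Our Problem and Results}

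The buyers are divided into populations, each with an estimated distribution and a radius. After the seller commits to a mechanism, an adversary picks for each population a distribution within that radius of its estimate. All values are then drawn independently. With one population this is the model of \citet{lly}. With populations of size one, the buyers are independent and need not be identical.

\begin{informal}
For one item, independent values and finitely supported estimates, a $(1-\delta)$-optimal robust dominant-strategy auction can be computed in time $f(\delta)\cdot\mathrm{poly}(\text{input size})$.
\end{informal}

The formal statement is Theorem~\ref{thm_main}. Corollary~\ref{cor_cont} treats i.i.d.\ buyers with a continuous estimate of bounded support, at the cost of an arbitrarily small additive error. Our bound on $f$ is a tower of four exponentials, so the result concerns tractability in principle.

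There are three obstacles. First, an auction has exponentially many bid profiles, and even finding its worst case is a non-convex problem. Second, the usual step of rounding bids is not obviously harmless. An optimal auction may use the low-order digits of losing bids as evidence about the adversary's choice. Rounding destroys this evidence, and it can move a distribution out of the ball, where the auction promises nothing. Third, the optimal guarantee can be exponentially smaller than the values and the radii, so additive errors on their scale are useless.

Section~\ref{sec_bounded} handles the first two obstacles when the radii and the buyers' monopoly profits have a bounded sum. The main tool is Lemma~\ref{lem_mask}. A bid at distance $d$ from the low values where the estimate has much mass is kept with probability $d/(d+\ell)$, for a small $\ell$, and is forgotten otherwise. The expected number of bids kept is then bounded. This particular probability also ensures that resampling the forgotten bids does not increase the earth mover's distance, up to a statistically negligible correction. The problem shrinks to a game of bounded size.

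Section~\ref{sec_general} reduces every instance to that case. Buyers whose radius is very large compared with their robust profit turn out to have only two uses. They supply a fallback price, which a small sample of their bids reveals, and they occasionally pay a very high price.

\subsection{Previous Work on Robust Mechanism Design}

For one buyer, \citet{bs} solve robust pricing in a Prokhorov ball, and \citet{lly} and \citet{chw} solve it in an earth mover's ball. \citet{hn} bound the change in a single buyer's optimal revenue under this distance, for any number of goods. For several buyers, \citet{bcd} treat L\'evy balls by optimizing for the stochastically smallest distribution in the ball. An earth mover's ball in general has no smallest element.

Explicit solutions with several buyers are known for other kinds of information. \citet{bt} solve the case of two i.i.d.\ buyers with a known mean and upper bound. \citet{suz} studies deterministic reserves under moment information, and \citet{abb} study regret and ratio objectives under support information. \citet{bctyz} show that random reserves are optimal under certain information on expected order statistics. \citet{cy} find the distribution with a given mean and upper bound that minimizes Myerson's revenue, which bounds the robust optimum from above. We know of no earlier approximation scheme for the unrestricted optimum under the earth mover's distance with arbitrarily many buyers. Our proof does not need the max-min and min-max revenues to be equal.

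Several of our tools are borrowed. The worst distribution and the price lottery in Lemma~\ref{lem_single} are those of \citet{lly}, with a cost added. Lemma~\ref{lem_bounds}(a) is the threshold argument for prophet inequalities \citep{sc,chms}. Running a mechanism on resampled bids is a standard device \citep{hl,bcd}, as are setting prices from a sample of bidders \citep{ghksw} and separating core from tail values \citep{liyao}. Merging many rare events is familiar from approximation schemes in stochastic optimization \citep{liyuan}.

\section{Preliminaries}

For a distribution $G$ let $q_G(r)=G([r,\infty))$. The earth mover's distance is
\[
\EMD(G,F)=\int|q_G-q_F|=\sup\Big\{\int\psi\,d(G-F):\psi\text{ is $1$-Lipschitz}\Big\},
\]
and $\int\psi\,d(G-F)=\int\psi'(q_G-q_F)$ for Lipschitz $\psi$. The \emph{ball} $\EMD(F,\epsilon)$ is the convex set of distributions on $[0,\infty)$ within distance $\epsilon$ of $F$.

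The input lists $m$ buyers and their partition into populations. Each population has a finitely supported estimate and a radius, given by nonnegative rational numbers. We write $F_i$ and $\epsilon_i$ for those of buyer $i$. A profile $(G_i)$ is \emph{admissible} if $G_i\in\EMD(F_i,\epsilon_i)$ for all $i$, and $G_i=G_j$ whenever $i$ and $j$ are in the same population. The values $v_i\sim G_i$ are independent.

We consider all randomized mechanisms that are dominant-strategy incentive compatible and individually rational at every bid profile, for risk-neutral buyers. By \citet{myerson}, we may identify a mechanism with measurable allocation probabilities $x_i(v)\ge0$, nondecreasing in $v_i$ and with $\sum_ix_i(v)\le1$, and take the payments to be
\[
p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(y,v_{-i})\,dy .
\]
Equivalently, given $v_{-i}$, draw $U$ uniformly from $(0,1)$. Let $W=\{y:x_i(y,v_{-i})\ge U\}$ be the \emph{winning set} and $r=\inf W$ its \emph{threshold}. Then $x_i=\Pr[v_i\in W]$ and $p_i=\E[r\one(v_i\in W)]$. The benchmark is
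\[
\OPT=\sup_{\cM}\ \inf_{(G_i)\text{ admissible}}\ \E\sum_ip_i(v).
\]
The \emph{profit at cost $t$} is $\sum_i(p_i-tx_i)$. For a union $A$ of populations, $\OPT_A(t)\ge0$ denotes the optimal worst-case expected profit at cost $t$ when only the buyers in $A$ are present.

We write $\|\mu\|=|\mu|(\mathbb R)$ for a signed measure $\mu$. The Hellinger distance $d_H$ is the metric with $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It satisfies $d_H^2(\mu,\mu')\le\|\mu-\mu'\|$, and it does not increase when the same measure is added to both arguments. The total variation distance between product distributions $\prod\mu_i$ and $\prod\mu_i'$ is at most $(\sum_id_H^2(\mu_i,\mu_i'))^{1/2}$.

Throughout, $1/\delta$ is an integer that is at least $10$, and $O(\cdot)$ hides absolute constants.

\section{Single Buyer Case}\label{sec_single}

Fix a buyer with estimate $F$ and radius $\epsilon$, and fix a cost $t\ge0$. Define
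\[
D(\gamma)=\int_0^\infty\Big(q_F(t+y)-\frac\gamma y\Big)_+dy,
\qquad \rho(t)=\min\{\gamma\ge0:D(\gamma)\le\epsilon\}.
\]
The function $\rho$ is nonincreasing. The next lemma shows that it is the buyer's optimal robust profit.

\begin{lemma}\label{lem_single}
\begin{enumerate}[(a)]
\item Some $G^\circ$ in the ball has $(r-t)q_{G^\circ}(r)\le\rho(t)$ for all $r$.
\item Every $G$ in the ball has $(r-t)q_G(r)\le2\rho(t)+4\epsilon$ for all $r$.
\item For $0<\gamma<\rho(t)$ there is a random price $r>t$ with $\E[(r-t)q_G(r)]\ge\gamma$ for every $G$ in the ball. Its density is at most $\lambda/(r-t)$, for a number $\lambda>0$ with $\epsilon<\gamma e^{2/\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $q_{G^\circ}=q_F$ on $[0,t]$ and $q_{G^\circ}(t+y)=\min\{q_F(t+y),\rho(t)/y\}$ for $y>0$. Its distance from $F$ is $D(\rho(t))\le\epsilon$. For (b), $\EMD(G,G^\circ)\le2\epsilon$ gives
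\[
\frac y2\,q_G(t+y)\le\int_{y/2}^yq_G(t+z)\,dz\le\frac y2\,q_{G^\circ}\Big(t+\frac y2\Big)+2\epsilon\le\rho(t)+2\epsilon .
\]

For (c), let $R(y)=yq_F(t+y)$, $Y=\{y>0:R(y)>\gamma\}$ and $1/\lambda=\int_Ydy/y$. This integral is finite, and it is positive since $D(\gamma)>\epsilon$. Use the price $t+y$, where $y$ has density $\lambda/y$ on $Y$. Its profit under $G$ is
\[
\lambda\int_Yq_G(t+y)\,dy\ge\lambda\Big(\int_Yq_F(t+y)\,dy-\epsilon\Big)=\gamma+\lambda(D(\gamma)-\epsilon)\ge\gamma .
\]
If $R(y)=a\gamma$ with $a>1$, then $(y/a,y]\subseteq Y$ because $q_F$ is nonincreasing. Hence $R\le\gamma e^{1/\lambda}$, and $\epsilon<D(\gamma)\le\gamma e^{1/\lambda}/\lambda\le\gamma e^{2/\lambda}$.
\end{proof}

A fixed reserve can be far from optimal already here. If $F$ is a point mass at $1$ and $0<\epsilon<1$, a fixed price guarantees at most $(1-\sqrt\epsilon)^2\le(1-\epsilon)^2$. The optimum $\rho=\rho(0)$ solves $\rho(1+\ln(1/\rho))=1-\epsilon$, so the ratio is unbounded as $\epsilon\to1$.

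For buyer $i$, our algorithm uses a rational $\gamma_i(t)$ with
\[
(1-\delta)\rho_i(t)\le\gamma_i(t)<\rho_i(t),
\]
and the corresponding random price, which we call the \emph{cost-$t$ lottery}. If $\rho_i(t)=0$, we set $\gamma_i(t)=0$ and make no offer. These numbers can be found in polynomial time. The condition $D(0)\le\epsilon$ can be tested exactly. If it fails, then $\rho(t)\ge2^{-\mathrm{poly}}$, because $D(\gamma)\ge D(0)-\gamma(1+\ln(X/\gamma))$ for $\gamma\le X$, where $X$ is the largest support point. The proof above gives $-D'(\gamma)=1/\lambda\ge\ln(\rho(t)/\gamma)$, so $D((1-a)\rho(t))\ge\epsilon+a^2\rho(t)/2$ for $0<a<1$. Binary search therefore succeeds with polynomially many bits of precision.

Two bounds for many buyers follow.

\begin{lemma}\label{lem_bounds}
\begin{enumerate}[(a)]
\item Offering the cost-$t$ lotteries in turn to a set $\Phi$ of buyers guarantees revenue at least $\min\{t,\sum_{i\in\Phi}\gamma_i(t)\}$.
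\item For every $t\ge0$ and every union $A$ of populations, $\OPT\le t+\OPT_A(t)+\sum_{i\notin A}\rho_i(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\pi$ be the probability of a sale. Each buyer is reached with probability at least $1-\pi$, independently of his value and price. So the revenue is at least $t\pi+(1-\pi)\sum_{i\in\Phi}\gamma_i(t)$.

(b) The revenue of any mechanism is at most $t$ plus its profit at cost $t$. Give each buyer $i\notin A$ the distribution $G_i^\circ$, so that his contribution to the profit is at most $\rho_i(t)$. Averaging over these buyers' bids leaves a mechanism for $A$, whose worst-case profit is at most $\OPT_A(t)$.
\end{proof}

\section{Multiple Buyer Case with Bounded Total Weight}\label{sec_bounded}

In this section the number of buyers is arbitrary, but their radii and monopoly profits have a bounded sum.

\begin{theorem}\label{thm_bounded}
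Let $A$ be a union of populations, $t\in[0,2]$ a multiple of $\delta$, and $B\ge2$ an integer. Suppose we are given rational weights $\sigma_i>0$ for $i\in A$, equal within each population, such that $\sum_i\sigma_i\le B$, $\epsilon_i\le\sigma_i$, and
\[
(r-t)q_G(r)\le\sigma_i\quad\text{for all $r$ and all }G\in\EMD(F_i,\epsilon_i).
\]
Then a mechanism for $A$ with worst-case profit at least $\OPT_A(t)-\delta$ at cost $t$ can be computed in time $f_0(B,\delta)\cdot\mathrm{poly}(\text{input size})$, for a computable function $f_0$.
\end{theorem}

It suffices to get error $O(\delta)$, since we can divide $\delta$ by an integer constant. Subtract $t$ from all values and thresholds. Values now lie in $[-t,\infty)$ and the cost is zero. Given the other bids, the expected profit from buyer $i$ is at most $\sigma_i$ in any mechanism. Call a quantity \emph{bounded} if it is at most a computable function of $B$ and $\delta$. Set
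\[
T=\frac{B^2}\delta,\qquad\beta=\frac\delta B,\qquad\ell=\frac{\delta^4}{2B^5},\qquad\Lambda=\frac5{\ell^4}.
\]

\subsection{Forgetting Most Bids}

Fix a buyer and drop his index. Divide $[-t,\delta/2)$ into half-open cells of length $\ell$. There are at most $3/\ell$ cells. A cell is \emph{heavy} if its $F$-probability is at least $\sigma/\ell^3$. Let $d(v)$ be the distance from $v$ to the union of the heavy cells, and put
\[
\kappa(v)=\frac{d(v)}{d(v)+\ell}.
\]
If no cell is heavy, put $\kappa=1$. The function $\kappa$ is $1/\ell$-Lipschitz and is nondecreasing on $[\delta/2,\infty)$. On $[\delta,\infty)$ we have $1-\kappa\le2\ell/\delta$.

Call the buyer \emph{precise} if $\epsilon\le\ell^2\sigma$. His grid consists of the multiples of $h$ in $[-t,\infty)$, where $h=\ell$ if he is precise and $h=\ell^3/(4\Lambda^2)$ otherwise. A bid $v$ is \emph{heard} with probability $\kappa(v)$. The \emph{signal} of a heard bid is one of the two grid points adjacent to $v$, chosen at random with mean $v$. The signal of an unheard bid is $\emptyset$. For every $G$ in the ball,
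\begin{equation}\label{eq_heard}
\Pr[\text{heard}]=\int\kappa\,dG\le\int\kappa\,dF+\frac\epsilon\ell
\le\frac{3\sigma}{\ell^4}+\frac{2\sigma}\delta+\frac\sigma\ell\le\Lambda\sigma .
\end{equation}
Thus at most $\Lambda B$ bids are heard in expectation. The next lemma shows that the signals are still enough to imitate bids from an admissible profile.

\begin{lemma}\label{lem_mask}
There is a randomized decoding of signals into values, depending only on $F,\epsilon,\sigma$ and the parameters above, with the following properties. A grid signal $s$ decodes to a value within $\ell$ of $s$, whose law is stochastically nondecreasing in $s$. For every $G$ in the ball, let $\tilde G$ be the law of the decoded signal of a bid drawn from $G$. Then:
\begin{enumerate}[(a)]
\item The probability that the bid is unheard and decodes to more than $\delta$ is at most $4\ell\sigma/\delta^2$.
\item Some $G'$ in the ball has $d_H^2(\tilde G,G')\le16\ell\sigma$. For a precise buyer, $G'=F$. Otherwise $q_{G'}(r)\le q_G(r-2\ell)+3\beta q_F(r)$ for all $r\ge\delta$.
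\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The decoding.} We sample from the posterior under $F$. Let $\chi_s(v)=(1-|v-s|/h)_+$ be the probability of rounding $v$ to $s$. Decode $s$ by sampling from the normalized measure $\chi_s\kappa F$, or return $s$ if this measure is zero. Consecutive laws are stochastically ordered. Indeed, if both measures are nonzero, their likelihood ratio is monotone. If the measure of $s$ is zero, then $\kappa F$ has no mass in $(s-h,s+h)$, so the neighbors of $s$ decode to the correct sides of $s$. Let $K$ be the Markov kernel that rounds a value and then decodes it. It moves values by at most $2h$, and $(\kappa F)K=\kappa F$.

Let $\nu=(1-\kappa)F$, and decode $\emptyset$ by sampling from the normalization of $\nu$. Then
\[
\tilde G=(\kappa G)K+(1+f_1)\nu
\]
for a constant $f_1$ with $|f_1|\,\|\nu\|=|\int\kappa\,d(G-F)|\le\epsilon/\ell$. If some cell is heavy, then $\|\nu\|\ge\sigma/\ell^3$ and so $|f_1|\le\ell^2$. If no cell is heavy, then $\nu=0$, and we take $f_1$ and the correction $c$ below to be zero. Part (a) follows from $\nu((\delta,\infty))\le(2\ell/\delta)(\sigma/\delta)$.

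\emph{A correction on the heavy cells.} Write $Q=q_G-q_F$ and $\Delta=\kappa(G-F)$. Let $F^y$ be $F$ conditioned on the heavy cell nearest to $y$, with ties broken to the left. Define the signed measure
\[
c=-\int\kappa'(y)Q(y)F^y\,dy .
\]
For any Lipschitz $\psi$, integration by parts gives
\[
\int\psi\,d(\Delta+c)=\int\Big[\kappa(y)\psi'(y)+\kappa'(y)\Big(\psi(y)-\int\psi\,dF^y\Big)\Big]Q(y)\,dy .
\]
In particular $\Delta+c$ has total mass zero. If $\psi$ is $1$-Lipschitz, the bracket has absolute value at most
\[
\frac{d(y)}{d(y)+\ell}+\frac{\ell}{(d(y)+\ell)^2}\,(d(y)+\ell)=1 .
\]
(With no heavy cell the bracket is just $\psi'$.) Hence
\begin{equation}\label{eq_contract}
\int\psi\,d(\Delta+c)\le\epsilon\quad\text{for all $1$-Lipschitz }\psi .
\end{equation}
We have $\|c\|\le\epsilon/\ell$. Also $c=f_2\nu$ for a function $f_2$ that is constant on each heavy cell and zero elsewhere, so $|f_2|\le\ell^2$. Therefore
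\[
\hat G=(\kappa G)K+(1+f_2)\nu=F+\Delta K+c
\]
is a probability distribution. Since $|\sqrt{1+a}-1|\le|a|$,
\begin{equation}\label{eq_hell}
d_H^2(\tilde G,\hat G)\le2\int(f_1^2+f_2^2)\,d\nu\le4\ell^2\cdot\frac\epsilon\ell\le4\ell\sigma .
\end{equation}

\emph{Returning to the ball.} Suppose the buyer is precise. If $|\psi|\le1$, then $K\psi$ is linear between grid points and is bounded by $1$, so $\kappa\cdot K\psi$ is $3/\ell$-Lipschitz. Thus $\|\Delta K\|\le3\epsilon/\ell$ and $\|\hat G-F\|\le4\epsilon/\ell\le4\ell\sigma$. Take $G'=F$.

Otherwise let $\theta=\ell/\Lambda$. By \eqref{eq_heard}, $\|\Delta\|\le2\Lambda\sigma$. By \eqref{eq_contract} and the choice of $h$,
\[
\EMD(\hat G,F)\le\epsilon+2h\|\Delta\|\le\epsilon+\theta\ell^2\sigma\le(1+\theta)\epsilon .
\]
So $G'=(1-\theta)\hat G+\theta F$ lies in the ball, and $\|\hat G-G'\|\le\theta\cdot3\Lambda\sigma=3\ell\sigma$. For $r\ge\delta$ we have $q_{G'}(r)\le q_G(r-2\ell)+(2\ell/\delta+\theta)q_F(r)$, and $2\ell/\delta+\theta\le3\beta$.

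In both cases $d_H^2(\hat G,G')\le4\ell\sigma$. With \eqref{eq_hell}, the triangle inequality proves (b).
\end{proof}

From now on we replace every signal above $T+\ell$ by $T+\ell$, so the number of signals is bounded. We will use a decoded value $\tilde v$ only through $\min\{\tilde v,T\}$, which is unaffected.

\subsection{Offers and Tables}

We allow each buyer a bounded list of offers, of two kinds.

A \emph{core offer} is a grid signal $o\ge\delta-\ell$. The buyer wins if he is heard and his signal is at least $o$. This probability vanishes for bids below $o-\ell\ge\delta/2$, and it is nondecreasing in the bid. So the profit is at least
\[
R_G(o):=(o-\ell)\Pr[\text{signal}\ge o].
\]

For $j\ge0$ let $r_j=(T/2)(1+\beta)^j$. For $j\ge1$ let $o_j$ be a price drawn uniformly from $[r_{j-1},r_j]$, and let $R_G(o_j)$ be its profit. Then
\begin{equation}\label{eq_tail}
R_G(o_j)\ge r_{j-1}q_G(r_j)\qquad\text{and}\qquad
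R_G(o_j)\ge r_{j-1}q_F(r_j)-\frac1\beta\int_{r_{j-1}}^{r_j}|q_G-q_F| .
\end{equation}
Let $J$ consist of the $\beta^{-2}$ indices with the largest values of $r_{j-1}q_F(r_j)$, with ties broken toward small indices. The \emph{tail offers} are the $o_j$ with $j\in J$. We label them $1,\dots,\beta^{-2}$, so that all buyers use the same labels. Every offer has $0\le R_G(o)\le\sigma$ for $G$ in the ball.

Given $G$ and the distribution $G'$ of Lemma~\ref{lem_mask}, define $G''$ by
\[
G''((y,\infty))=\begin{cases}G'((y,\infty))&y<T,\\ \min\{G'((y,\infty)),F((y,\infty))\}&y\ge T.\end{cases}
\]
Then $G''$ is in the ball, and $\min\{v,T\}$ has the same law under $G'$ and $G''$.

\begin{lemma}\label{lem_tail}
Let $W\subseteq(T,\infty)$ be a nonempty winning set with threshold $r$. There is a lottery over tail offers whose profit under every $G$ in the ball is at least $rG''(W)-11\beta\sigma$.
\end{lemma}

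\begin{proof}
Let $j\ge1$ be the largest index with $r_j\le r-2\ell$. Then $r\le(1+\beta)^3r_{j-1}$. Put $y=r_{j-1}q_F(r_j)$ if the buyer is precise, and $y=r_{j-1}\min\{q_F(r_j),q_G(r_j)\}$ otherwise. We have $y\le\sigma$ and $G''(W)\le\min\{q_F(r),q_{G'}(r)\}$. So Lemma~\ref{lem_mask}(b) gives
\[
rG''(W)\le(1+\beta)^3y+3\beta\sigma\le y+10\beta\sigma .
\]
If $j\in J$, use $o_j$. By \eqref{eq_tail} it earns at least $y-\beta\sigma$; for a precise buyer this uses $\epsilon/\beta\le\beta\sigma$. If $j\notin J$, use a uniformly random tail offer. The intervals in \eqref{eq_tail} do not overlap, so the choice of $J$ gives profit at least $r_{j-1}q_F(r_j)-\beta^2\epsilon/\beta\ge y-\beta\sigma$.
\end{proof}

A \emph{table} specifies probabilities $\tau_i(o\mid s_{-i})\ge0$ of making offer $o$ to buyer $i$, given the other signals. We require, for every signal profile $s$,
\begin{equation}\label{eq_table}
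\sum_o\tau_i(o\mid s_{-i})\le1\ \text{ for all }i,\qquad
\sum_{i:\,s_i\ne\emptyset}\ \sum_{\text{core }o\le s_i}\tau_i(o\mid s_{-i})\le1 .
\end{equation}
Its \emph{payoff} at $(G_i)$ is $\sum_i\E_{s_{-i}}\sum_o\tau_i(o\mid s_{-i})R_{G_i}(o)$. Its \emph{guarantee} is the infimum of the payoff over admissible profiles.

\begin{lemma}\label{lem_table}
\begin{enumerate}[(a)]
\item Every table yields a mechanism whose worst-case profit is at least the table's guarantee minus $2\delta$.
\item For every mechanism there is a table whose guarantee is at least the mechanism's worst-case profit minus $O(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw the signals independently and make the offers in the table, but exclude buyer $i$ if another buyer bids at least $T/2$. Each allocation probability is monotone. If all bids are below $T/2$, no tail offer is accepted, and \eqref{eq_table} shows that the allocation probabilities sum to at most $1$. Otherwise at most one buyer remains. A buyer is excluded with probability at most $2B/T$, so the loss is at most $2B^2/T=2\delta$.

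(b) We first simplify the mechanism. Set $x_i=0$ whenever another bid is at least $T$. This loses at most $B^2/T=\delta$. Then discard all winning sets that contain $\delta$. Their thresholds are at most $\delta$, so this loses at most $\delta$ more. The profit now has two parts. The \emph{core part} comes from winning sets that contain $T$. It lies in $[0,T]$ and depends only on the truncated bids $\min\{v_i,T\}$. The \emph{tail part} comes from the other winning sets. The law of buyer $i$'s winning set depends only on the other truncated bids.

Define $\tau_i(\cdot\mid s_{-i})$ as follows. Decode the other signals independently and draw buyer $i$'s winning set $W$, with threshold $r$. If $W$ is empty, make no offer. If $W$ is nonempty and $T\notin W$, use Lemma~\ref{lem_tail}. If $T\in W$, decode all grid signals of buyer $i$ using one common uniform quantile. The decoded values are nondecreasing in the signal. Offer the smallest signal $o$ whose decoded value is in $W$. It exists, and $o\ge r-\ell\ge\delta-\ell$.

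For a heard buyer, $\sum_{\text{core }o\le s_i}\tau_i(o\mid s_{-i})$ is his expected allocation at the decoded and truncated profile. Hence \eqref{eq_table} holds.

Fix an admissible profile $(G_i)$. The profile $(G_i'')$ is also admissible, because members of a population are treated identically. By Lemma~\ref{lem_mask}(b), the laws of the truncated bids under $(\tilde G_i)$ and $(G_i'')$ are within total variation distance $4\sqrt{\ell B}$.

An accepted core offer contributes $o-\ell\ge r-2\ell$ to the payoff. It is accepted exactly when the buyer is heard and his decoded value wins. By Lemma~\ref{lem_mask}(a), some unheard bid decodes to more than $\delta$ with probability at most $4\ell B/\delta^2$. So the core offers earn at least the core part under $(G_i'')$, minus
\[
2\ell+T\cdot4\ell B/\delta^2+T\cdot4\sqrt{\ell B}=O(\delta).
\]
Given the other bids, buyer $i$'s expected tail profit under $G_i''$ lies in $[0,\sigma_i]$. By Lemma~\ref{lem_tail}, the tail offers earn at least the tail part under $(G_i'')$, minus $11\beta B+4B\sqrt{\ell B}=O(\delta)$. Since $(G_i'')$ is admissible, (b) follows.
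\end{proof}

\subsection{Merging Buyers}

A table still has exponential size. However, its payoff depends on $G_i$ only through the \emph{summary} $z(G_i)$. This vector lists the probability of each grid signal and the number $R_{G_i}(o)$ for each offer, all divided by $\sigma_i$. Its dimension is bounded. Its signal coordinates sum to at most $\Lambda$, and its offer coordinates lie in $[0,1]$. Since $z$ is linear, the summaries available to a population $g$ form a convex set $Z_g$.

We measure distances between summaries in the $1$-norm, and put $\xi=\delta/B^2$. Moving every summary by $O(\xi)$ changes the law of the signals by $O(B\xi)$ in total variation. It therefore changes the payoff of any table by $O(B^2\xi)=O(\delta)$.

\begin{lemma}\label{lem_net}
In time bounded by a function of $(B,\delta)$ times a polynomial, we can compute for each population $g$ a set $N_g\subseteq Z_g$ of bounded size and one of a bounded number of \emph{patterns}, with the following property. If $g$ and $g'$ have the same pattern (possibly $g=g'$), then they use the same grid, and every point of $Z_{g'}$ is within $2\xi$ of $N_g$.
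\end{lemma}

\begin{proof}
Each coordinate of $\sigma z(G)$ is the expectation of an explicit function of $v$ with a bounded Lipschitz constant. These functions are constant above some number $X'$ that exceeds all support points and whose bit length is at most a bounded multiple of the input size.

Any $G$ in the ball arises by moving mass from the atoms of $F$ at total cost at most $\epsilon$. Cap the destinations at $X'$, which leaves the summary unchanged. Then shorten each move to the nearest length in $\{0\}\cup\{\alpha\epsilon(1+\alpha)^j:j\ge0\}$. The result stays in the ball and changes by at most $2\alpha\epsilon\le2\alpha\sigma$ in earth mover's distance. For a suitable $\alpha$ with $1/\alpha$ bounded, the summary changes by at most $\xi$. The transport plans with these lengths form an explicit polytope, whose size is a bounded multiple of a polynomial.

Cover the box of possible summaries by a fixed bounded family of cubes of diameter at most $\xi$. For each cube, use linear programming to decide whether one of these plans has its summary in the cube. If so, put one such summary in $N_g$. The pattern records the grid and the set of cubes that were hit.
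\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_bounded}]
Let $\omega=\delta/(\Lambda^2B^2)$. The weight of a set of buyers is the sum of their $\sigma_i$. Call a population \emph{large} if its weight exceeds $\omega$. Split each large population into \emph{bundles}: single buyers if $\sigma_i>\omega$, and otherwise sets of weight at most $2\omega$, all but one of weight at least $\omega$. For each pattern, pack the remaining populations with that pattern, each kept whole, into bundles of the same weights. The number of bundles is bounded. Let $w_b$ be the weight of bundle $b$.

A \emph{block} is a large population or a bundle of small populations. Fix one population $g$ in each block. The \emph{reduced game} has one virtual buyer of weight $w_b$ for each bundle $b$. The adversary picks a summary in $N_g$ for each block, and all virtual buyers of the block use it. The signal probabilities are valid, since a bundle is either a single buyer with one of his own summaries or has $\Lambda w_b\le1$. An optimal table for the reduced game is found by a linear program with a bounded number of variables and constraints.

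We use one estimate to compare the games. Suppose the members of a bundle are heard independently, with probabilities summing to $\pi\le1$. Compare this with the law in which at most one member is heard and each member's signal has the same marginal. The total variation distance is at most $\pi^2$. Over the bundles with more than one member, these errors sum to at most $2\Lambda^2\omega B$. Moreover, another member of a given buyer's bundle is heard with probability at most $2\Lambda\omega$. Together, these two effects change a payoff by at most $4\Lambda^2\omega B^2=4\delta$.

\emph{From a table to a reduced table.} In each bundle $b$, independently choose a representative $i$ with probability $\sigma_i/w_b$. Give him the virtual buyer's signal, and give $\emptyset$ to the other members. Offer the virtual buyer what the table offers his representative. This satisfies \eqref{eq_table}. By the estimate, its payoff is within $4\delta$ of the original table's payoff when all buyers in each block use the block's summary. By Lemma~\ref{lem_net}, that summary is within $2\xi$ of $Z_{g'}$ for each population $g'$ in the block. Hence the value of the reduced game is at least the guarantee of any table, minus $O(\delta)$.

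\emph{From a reduced table to a table.} Make no offer to buyer $i$ if another member of his bundle is heard, or if another bundle has two heard members. Otherwise each other bundle has a well-defined signal, possibly $\emptyset$, and $i$ gets the offers of his virtual buyer. If some bundle has two heard members, no heard buyer gets an offer. In every other case \eqref{eq_table} is inherited from the reduced table.

By the estimate, the payoff at an admissible profile is within $4\delta$ of the reduced payoff when each virtual buyer uses the $\sigma$-weighted average of his members' summaries. This average is the same throughout a block. By Lemma~\ref{lem_net} it is within $2\xi$ of the convex set $Z_g$, and so within $4\xi$ of $N_g$. Hence the optimal reduced table gives a table whose guarantee is at least the value of the reduced game, minus $O(\delta)$.

With Lemma~\ref{lem_table}, we obtain a mechanism with worst-case profit at least $\OPT_A(t)-O(\delta)$. Running it requires only the signal rules, the offers, the bundles and the reduced table.
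\end{proof}

\section{General Multiple Buyer Case}\label{sec_general}

We now remove the bound on the total weight and obtain a relative error.

\begin{theorem}\label{thm_main}
Consider one item and any number of buyers with independent values, partitioned into populations with finitely supported rational estimates and rational radii. For every $\delta>0$, one can compute in time $f(\delta)\cdot\mathrm{poly}(\text{input size})$ a randomized, dominant-strategy incentive compatible and individually rational mechanism whose expected revenue is at least $(1-\delta)\OPT$ under every admissible profile. The function $f$ is computable, and the polynomial does not depend on $\delta$.
\end{theorem}

We construct a mechanism with factor $1-32\delta$, which is enough after rescaling $\delta$.

\subsection{The Mechanism}

\paragraph{Scale.}
Let $S(t)=\sum_i\gamma_i(t)$. If $S(0)=0$, then $\OPT=0$ by Lemma~\ref{lem_bounds}(b), and we are done. Otherwise start with $u$ equal to the largest support point, where $S(u)=0$, and halve $u$ as long as $S(u/2)\le u/4$. We always have $S(u)\le u/2$, so $\OPT\le2u$ by Lemma~\ref{lem_bounds}(b). Since $\OPT\ge\max_i\gamma_i(0)\ge2^{-\mathrm{poly}}$, the process stops after polynomially many steps. Then $\OPT\ge u/4$ by Lemma~\ref{lem_bounds}(a). Rescale so that $u=1$. Now
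\[
\tfrac14\le\OPT\le2,\qquad S(1)\le\tfrac12,\qquad\gamma_i(t)\le\OPT\le2\ \text{ for all }i,t .
\]

\paragraph{The base level.}
A \emph{level} is a multiple of $\delta$ in $[0,2]$. Let
\[
C=\lceil2e^{4/\delta^4}\rceil,\qquad B(t)=\lceil2+(4+4C)S(t)\rceil .
\]
Start at $t=1$. While $t>0$ and $S(t-\delta)<8B(t)/\delta^2$, decrease $t$ by $\delta$. Call the final level $t_0$, and put $B=B(t_0)$ and $\eta=\delta/B$. Each of the at most $1/\delta$ steps multiplies $B(t)$ by at most $O(C/\delta^2)$, so $B\le2^{O(\delta^{-5})}$. The stopping rule gives
\begin{equation}\label{eq_jump}
t_0=0\qquad\text{or}\qquad\eta S(t_0-\delta)\ge8/\delta .
\end{equation}

\paragraph{Active and passive buyers.}
Buyer $i$ is \emph{active} if $\gamma_i(t_0)>0$ and $\epsilon_i\le C\gamma_i(t_0)$, and is \emph{passive} otherwise. The set $A$ of active buyers is a union of populations. For $i\in A$ let $\sigma_i=4\gamma_i(t_0)+4\epsilon_i$. These weights sum to at most $B$. By Lemma~\ref{lem_single}(b), they satisfy the hypotheses of Theorem~\ref{thm_bounded} at every level $t\ge t_0$. For each such level, compute the resulting mechanism $\cM_t$.

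If $i$ is passive, $t\ge t_0$ and $\gamma_i(t)>0$, then $\epsilon_i>C\gamma_i(t_0)\ge(C/2)\gamma_i(t)$. By Lemma~\ref{lem_single}(c),
\begin{equation}\label{eq_flat}
\text{the cost-$t$ lottery of a passive buyer has density at most }\frac{\delta^4}{2(r-t)} .
\end{equation}

\paragraph{The auction.}
Let $H=2/\delta$. With probability $\delta$, offer the price $H$ to all buyers in turn. With the remaining probability, run the following \emph{main branch}.
\begin{enumerate}
\item Assign roles independently. An active buyer is a \emph{backup} with probability $\eta$ and a \emph{contestant} otherwise. A passive buyer is a \emph{scout} with probability $\delta^2$, a \emph{backup} with probability $\delta$, and a \emph{tail buyer} otherwise.
\item Let $t$ be the smallest level that is at least $t_0$ and exceeds every scout's bid. If there is none, let $t=2$.
\item Each tail buyer draws a price from his cost-$t$ lottery. He buys if the price is at least $H$, his bid is at least the price, and no other tail buyer bids at least $H$. If any tail buyer bids at least $H$, the auction ends here.
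\item Run $\cM_t$ on the contestants' bids, using a fresh sample from $F_i$ in place of the bid of each active backup $i$. Contestants get their allocations and payments from $\cM_t$.
\item If no contestant gets the item, offer it to the backups in turn. Use the price $t-\delta$ if $t>t_0$, and the cost-$(t_0-\delta)$ lotteries if $t=t_0>0$. If $t=0$, keep the item.
\end{enumerate}
The item is sold at most once. Scouts never win or pay, and contestants face a truthful mechanism selected independently of their bids. Tail buyers and backups face posted prices, and their own bids affect neither the price nor its availability. So the auction is dominant-strategy incentive compatible and individually rational.

\subsection{Revenue Guarantee}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
The running time follows from Theorem~\ref{thm_bounded} and the bound on $B$. Fix an admissible profile and consider the main branch. Let $\cE$ be the event that no tail buyer bids at least $H$. Both $t$ and $\cE$ depend only on the roles and bids of passive buyers.

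\emph{Tail buyers.} Fix a passive buyer $i$ and a level $t'\ge t_0$. By \eqref{eq_flat}, prices below $H$ contribute at most $(\delta^4/2)Hq_{G_i}(t')=\delta^3q_{G_i}(t')$ to the profit of his cost-$t'$ lottery. So the prices of at least $H$ earn revenue at least $\gamma_i(t')-\delta^3q_{G_i}(t')$.

Let $t_i\le t$ be the level that Step 2 would compute from the scouts other than $i$. It is independent of $i$'s role and bid, and it equals $t$ when $i$ is a tail buyer. The event that no other tail buyer bids at least $H$ is also independent of $i$'s role and bid, and it contains $\cE$. We count $i$'s revenue only when $t_i<2$. Since $\gamma_i(t_i)\ge(1-\delta)\rho_i(t)$, Step 3 earns from him at least
\[
(1-3\delta)\,\E[\one(\cE)\one(t<2)\rho_i(t)]-\delta^3\Pr[v_i\ge t_i,\ t_i<2].
\]
In the last event, $i$ outbids all other scouts. Given the bids, the passive buyer with the $k$th highest bid does so with probability at most $(1-\delta^2)^{k-1}$. These probabilities sum to at most $\delta^{-2}$. Hence Step 3 earns at least
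\begin{equation}\label{eq_step3}
(1-3\delta)\,\E\Big[\one(\cE)\one(t<2)\sum_{i\notin A}\rho_i(t)\Big]-\delta .
\end{equation}

\emph{Backups.} Condition on all roles and on the bids of scouts and tail buyers. Let $\varphi$ be the conditional expected revenue of Step 5 if it is reached. The backups' bids have not been used before that step, so they are conditionally independent of whether it is reached. We claim that
\begin{equation}\label{eq_backup}
\E[(t-\varphi)_+]\le4\delta .
\end{equation}
If $t>t_0$, some scout bids at least $t-\delta$. Suppose no backup does. Then, among the passive buyers in decreasing order of bids, the first who is a scout or a backup is a scout. This event has unconditional probability at most $\delta^2/(\delta+\delta^2)\le\delta$, and it costs at most $2$.

If $t=t_0>0$, let $\Gamma$ be the sum of $\gamma_i(t_0-\delta)$ over the backups. Every buyer is a backup with probability at least $\eta$, so unconditionally $\E\Gamma\ge8/\delta$ by \eqref{eq_jump}. The variance of $\Gamma$ is at most $2\E\Gamma$. Chebyshev's inequality gives $\Pr[\Gamma<1]\le\delta$. When $\Gamma\ge1\ge t_0$, Lemma~\ref{lem_bounds}(a) gives $\varphi\ge t_0-\delta$.

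Thus the discount contributes at most $\delta$ to \eqref{eq_backup}, and the two bad events contribute at most $2\delta$ and $\delta$. This proves the claim.

\emph{Contestants.} Now condition only on the roles and bids of passive buyers. The inputs of $\cM_t$ are independent with laws $(1-\eta)G_i+\eta F_i$, which form an admissible profile for $A$. So $\cM_t$ has expected profit at least $\OPT_A(t)-\delta$ at cost $t$. The fresh samples account for at most $\eta\sum_i\sigma_i\le\delta$ of this. The contestants therefore yield profit at least $\OPT_A(t)-2\delta$.

Let $p$ and $x$ be the contestants' total payment and total allocation probability. On $\cE$, Steps 4 and 5 earn the expectation of
\[
p+(1-x)\varphi\ \ge\ t+(p-tx)-(t-\varphi)_+ .
\]

\emph{Adding up.} With \eqref{eq_step3} and \eqref{eq_backup}, the main branch earns at least
\[
\E\Big[\one(\cE)\Big(t+\OPT_A(t)+(1-3\delta)\one(t<2)\sum_{i\notin A}\rho_i(t)\Big)\Big]-7\delta .
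\]
The expression in the inner parentheses is at least $(1-3\delta)\OPT$, whichever level is selected. For $t<2$ this is Lemma~\ref{lem_bounds}(b), and for $t=2$ it follows from $\OPT\le2$.

Some buyer has value at least $H$ with probability at least $1-\Pr[\cE]$, and $\delta H=2\ge\OPT$. So the whole auction earns at least
\[
(1-\delta)(1-3\delta)\Pr[\cE]\,\OPT-7\delta+(1-\Pr[\cE])\,\OPT
\ \ge\ (1-4\delta)\OPT-7\delta .
\]
Since $\OPT\ge1/4$, this is at least $(1-32\delta)\OPT$.
\end{proof}

To bound $f$, note that the dimension of a summary is polynomial in $B/\delta$, hence exponential in $\mathrm{poly}(1/\delta)$. The number of cubes, the number of patterns and the size of the reduced game each add one exponential.

\subsection{Continuous Distribution}

The multi-buyer algorithm of \citet{lly} takes a continuous estimate with bounded support. Theorem~\ref{thm_main} extends to this setting.

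\begin{corollary}\label{cor_cont}
Consider $m$ i.i.d.\ buyers with radius $\epsilon>0$ and any estimate $F$ on $[0,X]$, given by an oracle that returns its distribution function at rational points as rational numbers. For any $\delta,\delta'>0$, a mechanism with worst-case revenue at least $(1-\delta)\OPT-\delta'$ can be computed in time $f(\delta)$ times a polynomial in $m$, $X/\epsilon$, $X/\delta'$ and the bit lengths of the data.
\end{corollary}

\begin{proof}
Let $a=\delta'/(2mX)$. Round $F$ up to multiples of $a\epsilon$ to get $F'$, and apply Theorem~\ref{thm_main} to $F'$ with radius $(1+a)\epsilon$. We have
\[
\EMD(F,\epsilon)\subseteq\EMD(F',(1+a)\epsilon)\subseteq\EMD(F,(1+2a)\epsilon),
\]
so it suffices to show that the optimum for the largest ball is at least $\OPT-\delta'$. Take any mechanism and run it on bids capped at $X$. Capping maps $\EMD(F,\epsilon)$ into itself, so the guarantee on this ball does not decrease. The revenue is now at most $X$. For $G$ in the largest ball, $(G+2aF)/(1+2a)$ lies in $\EMD(F,\epsilon)$ and is within total variation distance $2a$ of $G$. The two expected revenues differ by at most $2amX=\delta'$.
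\end{proof}

\section{Conclusion and Future Direction}

For one item and independent buyers with finitely supported estimates, the optimal robust dominant-strategy revenue under the earth mover's distance can be approached within any fixed relative error in polynomial time. This holds for all radii, and for i.i.d.\ as well as non-identical buyers.

We do not know whether a fully polynomial scheme exists, even for i.i.d.\ buyers. Our method gives no closed form for the exact optimum, and it does not decide the conjecture of \citet{lly} that a second price auction with a random reserve is optimal for regular estimates. It is also natural to try other feasibility constraints. Lemma~\ref{lem_mask} concerns one buyer at a time and would carry over, but the fallback price of Section~\ref{sec_general} would need a replacement.

\end{document}
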